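# The price of safeguarding: memory trade-offs for Barzilai-Borwein and Anderson stepsizes on quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ou and Themelis make Barzilai-Borwein (BB) and Anderson stepsizes globally convergent by capping them with an adaptive stepsize. We measure the cost of this cap on quadratics with condition number $\kappa$, normalized to largest eigenvalue $1$ and initial stepsize $5/4$. For every large $\kappa$ we give an instance on which, from most starting points, the short BB method reaches accuracy $1/\kappa$ in four iterations. On the same instance, every safeguarded rule that never proposes less than the smallest of the last $m$ short BB stepsizes needs $\kappa\exp(-O(\sqrt{m\ln\kappa}))$ iterations. For $m$ up to a small multiple of $\ln\kappa$, this is sharp up to the constant in the exponent. We then study the safeguarded Anderson stepsize with memory $m$ in the plane, for safeguard parameter $\pi=1$ and $\kappa\ge e^{C_0m}$. From all but an $O(1/\kappa)$ fraction of starting directions, its long-run average lies between $e^{\Theta(\sqrt m)}$ and $\Theta(\Phi^{2m}/m)$, where $\Phi$ is the golden ratio. Both extremes are attained.

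## I. Introduction

The speed of the gradient method
$$
x^{k+1}=x^k-\gamma_{k+1}\nabla f(x^k)
$$
on ill-conditioned problems depends heavily on its stepsizes. Those of Barzilai and Borwein [2] generically converge R-superlinearly on planar quadratics, but can cycle on other strongly convex functions [3]. The adaptive stepsizes of Malitsky and Mishchenko [4], and their extension adaPG [5], [6], converge on all locally smooth convex problems that have a solution.

Ou and Themelis [1] combine the two by taking the smaller of a "fast" stepsize and the adaPG one. They prove convergence for five fast choices, at rate $O(1/K)$ when the gradient is locally Lipschitz. Their experiments favor a one-dimensional Anderson stepsize built from the last $m$ secant pairs, although their guarantee does not improve with $m$. We ask how much of the speed of a fast rule survives the cap, and what the memory $m$ contributes.

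Known lower bounds address different questions. The worst-case factor of unsafeguarded BB on quadratics is $\frac{\kappa-1}{\kappa+1}$, attained from specially chosen starting points [7], [8]. From dimension four on, superlinear convergence also fails on open sets [9]. These results do not measure the effect of a safeguard, and bounds for predetermined schedules such as [10] do not apply to adaptive rules. On the positive side, adaptive methods can guarantee average stepsizes such as $1/L$ [11] or $7/(4L)$ [12] on all $L$-smooth convex problems. We consider far fewer problems, but obtain matching bounds that grow without limit with the memory.

Let $s^k=x^k-x^{k-1}$, $y^k=\nabla f(x^k)-\nabla f(x^{k-1})$, $\rho_k=\gamma_k/\gamma_{k-1}$, and
$$
\ell_k=\frac{\langle s^k,y^k\rangle}{\|s^k\|^2},\qquad L_k=\frac{\|y^k\|}{\|s^k\|},\qquad c_k=\frac{\|y^k\|^2}{\langle s^k,y^k\rangle}.
$$
For a parameter $\pi\in[1,2]$, the safeguarded update of [1] is
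$$
\gamma_{k+1}=\min\{G_k,\ T_k,\ \gamma^{\rm fast}_{k+1}\},\qquad k\ge1,\tag{1}
$$
where
$$
G_k=\gamma_k\sqrt{\tfrac1\pi+\rho_k},\qquad T_k=\frac{\gamma_k}{\sqrt{2[\gamma_k^2L_k^2-(2-\pi)\gamma_k\ell_k+1-\pi]_+}} .
$$
We work in exact arithmetic and in the following setting.

**Assumption 1.** The cost is $f(x)=\frac12\langle x,Ax\rangle$, with no nonsmooth term. The matrix $A$ is symmetric with extreme eigenvalues $\mu=1/\kappa$ and $1$. The initial stepsizes are $\gamma_0=\gamma_1=\frac54$.

We avoid $\gamma_1=1$ because it would remove the top eigenspace from the problem.

### A. Contributions

- We construct a quadratic on which, for every $\pi$ and most starting points, all stepsizes of [1] and a much larger class need $\kappa e^{-C\sqrt{m\ln\kappa}}$ iterations (Theorem 1). This is $\kappa^{1-o(1)}$ when $m=o(\ln\kappa)$. Without the safeguard, short BB takes four iterations.
- On this instance, a parameter-free rule matches the bound for $m\le c\ln\kappa$, up to the constant in the exponent. The safeguarded Anderson stepsize with $m=\lceil12\ln\kappa\rceil$ needs only $O(\ln\kappa)$ iterations (Theorem 2).
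- In the plane, for $\pi=1$, $\kappa\ge e^{C_0m}$ and starting points outside thin cones around the eigenvectors, we determine the extreme orders of the average safeguarded Anderson stepsize (Theorem 3). The gain from memory is superpolynomial in $m$, but convergence is only linear.

### B. Paper organization

Section II introduces the class of rules and the hard instance. Section III proves the lower bound and its sharpness. Section IV treats the planar Anderson iteration, and Section V discusses the scope of the results.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute. We write $\Phi=\frac{1+\sqrt5}2$ and $\lg=\log_\Phi$.

## II. Safeguards as bottlenecks

Let $W_k=\{i:\max\{1,k-m+1\}\le i\le k\}$ be the current window.

> **Secant rules.** A choice of $\gamma^{\rm fast}_{k+1}\in(0,\infty]$ is a *secant rule with memory $m$* if
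> $$\gamma^{\rm fast}_{k+1}\ge\min_{i\in W_k}1/c_i\qquad\text{for all }k\ge1 .$$

Nothing else is required, so the rule may even know $A$. Since $\ell_k\le L_k\le c_k$, the long and short BB stepsizes $1/\ell_k$ and $1/c_k$ qualify with $m=1$. So do the Martínez and LNSE rules of [1], which select one of the two, and plain adaPG, for which $\gamma^{\rm fast}=\infty$. The Anderson stepsize
$$
\gamma^{\rm AA}_{k+1}=\frac{\sum_{i\in W_k}\langle s^i,y^i\rangle}{\sum_{i\in W_k}\|y^i\|^2}
$$
is an average of the $1/c_i$ and qualifies with memory $m$. For $m=1$ it is short BB.

### A. Preliminary results on the safeguard

**Fact 1** ([6, Lem. 3.4], in the form given in [1, §III]). Under Assumption 1 and update (1), the quantity $\frac12\|x^k\|^2+\frac12\|s^k\|^2+\gamma_k(1+\pi\rho_k)f(x^{k-1})$ is nonincreasing in $k\ge1$.

Evaluating it at $k=1$ gives $\|x^k\|\le3\|x^0\|$. We call $\gamma_{k+1}$ a *growth step* if it equals $G_k$.

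**Lemma 1.** Every safeguarded secant rule satisfies the following.

1. $\rho_k\le\Phi$ and $G_k\le\Phi\gamma_k$. If $\gamma_k\ge C$ and $J=\lceil\frac12\lg\gamma_k\rceil$, then $\prod_{i=k-J+1}^k(\gamma_i/2-1)\ge\exp(c\ln^2\gamma_k)$, and all factors exceed $1$.
2. $T_k\ge1/(\sqrt2L_k)$. If $\gamma_kc_k\le\frac54$, then $T_k\ge1.17/c_k\ge1.17$.
3. $G_k\ge\gamma_k/\sqrt2$. If $\rho_k\ge1/\sqrt2$, in particular if $\gamma_k$ is a growth step, then $G_k\ge1.09\gamma_k$.
4. $\gamma_k\ge\frac12$.

*Proof.* The first two bounds follow by induction from $\rho_1=1$ and $\sqrt{1+\Phi}=\Phi$. They imply that the last $J$ stepsizes are at least $\sqrt{\gamma_k}$, so each factor is at least $\gamma_k^{1/4}$.

The bracket in $T_k$ is at most $\gamma_k^2L_k^2$. Since $L_k^2=c_k\ell_k$, for fixed $a=\gamma_kc_k$ its argument is affine in $\gamma_k\ell_k\in[0,a]$. The endpoint values are $1-\pi\le0$ and $(a-1)(a-1+\pi)\le[a^2-1]_+$. This gives assertion 2.

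Assertion 3 follows from $1/\pi\ge\frac12$. Finally, every step that is not a growth step is at least $1/\sqrt2$, so assertion 3 implies assertion 4. ∎

Assertion 1 is the bottleneck. A long step can only be reached through a ramp, which amplifies the components along large eigenvalues. These must first be damped well below the level at which secant pairs detect them. A secant rule can continue such damping for only about $m$ steps.

### B. Motivating example: two clusters of eigenvalues

Let $\kappa$ exceed a large absolute constant, and set $n=\lceil3\kappa^2\rceil$ and $\eta=\kappa^{-3}$. Let $\Lambda$ be diagonal with $n$ equispaced entries from $1-\eta$ to $1$, and consider
$$
f(u,v)=\tfrac\mu2\|u\|^2+\tfrac12\langle v,\Lambda v\rangle,\qquad (u,v)\in\mathbb R^n\times\mathbb R^n.\tag{2}
$$
Call $x^0=(u^0,v^0)$ *typical* if $\|u^0\|,\|v^0\|\in[\frac12,2]$ and $\min_j|v^0_j|\ge\kappa^{-4}$. By Chebyshev's inequality and a union bound, a point with independent $\mathcal N(0,1/n)$ entries is typical with probability $1-O(1/\kappa)$.

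Since $s^k=-\gamma_kAx^{k-1}$ and $y^k=As^k$,
$$
c_k\le\mu+\kappa^3\|v^{k-1}\|^2/\|u^{k-1}\|^2.\tag{3}
$$
Let $U_k=\sum_{i\in W_k}\gamma_i^2\mu^4\|u^{i-1}\|^2$ and $V_k=\sum_{i\in W_k}\gamma_i^2\|\Lambda^2v^{i-1}\|^2$. The Anderson stepsize is an average of $\kappa$, with weight $U_k$, and of numbers in $[1,1+2\eta]$, with total weight $V_k$. Hence
$$
0\le\gamma^{\rm AA}_{k+1}-1\le2\eta+\kappa\frac{U_k}{V_k},\qquad 0\le1-\mu\gamma^{\rm AA}_{k+1}\le \frac{V_k}{U_k}.\tag{4}
$$

**Lemma 2.** Apply the Anderson rule with $m\le\kappa^{1/4}$ to (2) from a typical point, and let $\delta=C\kappa^{-11/4}$. With or without the safeguard, $\gamma_2,\dots,\gamma_{m+2}\in[1,1+\delta]$, and
$$
\|u^k\|\ge\tfrac14,\qquad\|v^k\|\le\delta^{k-1}\qquad(1\le k\le m+2).
$$
Without the safeguard, $\|x^{m+3}\|\le1/\kappa$.

*Proof.* For $k\le m+1$ the window contains $1$ or $2$, so $V_k\ge c$. Inductively $U_k\le Cm\kappa^{-4}$, and (4) gives $\gamma^{\rm AA}_{k+1}\in[1,1+\delta]$. By Lemma 1, $G_k\ge1.09$ and $T_k\ge1.17$, so the safeguard accepts this step. The norm bounds follow.

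For $k=m+2$ we have $V_k\le C\delta^2$ and $U_k\ge c\kappa^{-4}$. By (4), one more Anderson step gives $\|u^{m+3}\|\le C\kappa^{-3/2}$ and $\|v^{m+3}\|\le\kappa\delta^{m+1}$. ∎

## III. Complexity of safeguarded secant rules

### A. A lower bound

We use Markov's inequality [13, Ch. 3]: on an interval of length $\eta$, a real polynomial $p$ of degree $k$ satisfies $\max|p'|\le(2k^2/\eta)\max|p|$.

**Lemma 3.** Apply a safeguarded secant rule with memory $m$ to (2) from a typical point. If $K\le\kappa$ and $\|u^k\|\ge\frac1{2\kappa}$ for all $k<K$, then $\gamma_k\le\exp(C\sqrt{m\ln\kappa})$ for all $k\le K$.

*Proof.* All indices below are at most $K$. Let $p_k(\lambda)=\prod_{i=1}^k(1-\gamma_i\lambda)$, so that $v^k=p_k(\Lambda)v^0$, and let $M_k=\max_{[1-\eta,1]}|p_k|$. By Markov's inequality, $|p_k|\ge M_k/2$ at some entry of $\Lambda$. Thus
$$
\tfrac12\kappa^{-4}M_k\le\|v^k\|\le2M_k,
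$$
and Fact 1 gives $M_k\le\kappa^5$.

**Claim 1.** *$M_k\ge\kappa^{-6}M_{k-1}$.*

Let $r$ be the point of $[1-\eta,1]$ nearest to $1/\gamma_k$, and let $q(\lambda)=(\lambda-r)p_{k-1}(\lambda)$. Since $\gamma_k\ge\frac12$, we have $|q|\le2|p_k|$ on the interval. The mean value theorem and Markov's inequality give $M_{k-1}\le\max|q'|\le4\kappa^5M_k$.

**Claim 2.** *$M_k\ge\kappa^{-Cm}$.*

Consider a maximal run of consecutive indices with $M_j\le\kappa^{-4}$. It starts at some $j_0\ge1$, because $M_0=1$. If $k\ge j_0+m$ belongs to the run, then (3) gives $L_i\le c_i\le2\mu$ for every $i\in W_k$. Hence $\gamma^{\rm fast}_{k+1}\ge\kappa/2$ and $T_k\ge\kappa/3$.

So each such $\gamma_{k+1}$ is a growth step or is at least $\kappa/3$. By Lemma 1(3) and (4), all but the first $C$ of these steps are at least $4$, and a step of that size cannot decrease $M$. Therefore $M$ decreases at most $m+C$ times in the run, and Claim 1 gives the bound.

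If $\gamma_k\ge C$, Lemma 1(1) now gives $\exp(c\ln^2\gamma_k)\le M_k/M_{k-J}\le\kappa^{Cm}$. ∎

**Theorem 1.** Let Assumption 1 hold with $f$ as in (2), $\kappa\ge C$ and $x^0$ typical. For every $\pi\in[1,2]$ and $m\ge1$, every safeguarded secant rule with memory $m$ satisfies
$$
\|x^k\|\ge\tfrac14\qquad\text{for all }k\le\kappa\exp(-C\sqrt{m\ln\kappa}).
$$

*Proof.* Let $B$ be the bound of Lemma 3. Induction on $k\le\kappa/(2B)$ gives
$$
\|u^k\|=\|u^0\|\prod_{i=1}^k(1-\mu\gamma_i)\ge\tfrac12(1-k\mu B)\ge\tfrac14 .\qquad∎
$$

### B. Stepsizes that attain the bound

Call an index $i$ *flagged* if $\gamma_iL_i\ge\frac14$, that is, if $\|y^i\|\ge\frac14\|\nabla f(x^{i-1})\|$. Define
$$
\gamma^{\rm hold}_{k+1}=\min\{1/c_i:\ i\in W_k\text{ flagged}\},\qquad\min\emptyset=\infty.\tag{5}
$$
This is a secant rule with memory $m$. Taking the smallest recent short BB stepsize is the idea of the ABBmin method [14], and reusing a stepsize is that of cyclic BB [15]. The flag postpones short steps until the gradient changes substantially. On (2), the quotient $c_i$ is by then a very accurate estimate of the top eigenvalue.

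**Theorem 2.** In the setting of Theorem 1, the safeguarded iteration reaches $\|x^k\|\le1/\kappa$

1. for some $k\le\kappa\exp(-c\sqrt{m\ln\kappa})$, if rule (5) is used with $1\le m\le c\ln\kappa$;
2. for some $k\le2m$, if the Anderson rule is used with $12\ln\kappa\le m\le\kappa^{1/4}$.

*Proof of 1.* Let $K$ be the smaller of $\lfloor\kappa\rfloor$ and the first index with $\|u^K\|<\frac1{2\kappa}$. We consider only indices up to $K$. For small $c$, Lemma 3 gives $\gamma_k\le B:=\kappa^{1/10}$.

Put $\zeta_k=\|\Lambda v^k\|/\|\mu u^k\|$. Directly from the definitions,
$$
L_i\le\mu+\zeta_{i-1},\qquad1\le1/c_i\le1+2\eta+2\mu/\zeta_{i-1}^2,\qquad\zeta_i\le2\gamma_i\zeta_{i-1}.\tag{6}
$$
Call a stepsize *accurate* if it lies in $[1,1+\kappa^{-1/2}]$. An accurate step multiplies $\zeta$ by at most $2\kappa^{-1/2}$. We record two observations.

- If $i$ is flagged, then (6) gives $\zeta_{i-1}\ge\frac1{5B}$, and $1/c_i$ is accurate.
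- If $i$ is not flagged, then $T_i>2\sqrt2\gamma_i>G_i$. Also $\|\nabla f(x^i)\|>3\|y^i\|$, while $\gamma_i\ge\frac12$ gives $\|\Lambda v^i\|\le1.1\|y^i\|$. Hence $\zeta_i\le0.4$.

Call $\gamma_{k+1}$ *held* if $W_k$ contains a flagged index, and *free* otherwise. Free steps are growth steps. Held steps lie in $[\frac12,1+\kappa^{-1/2}]$ and do not increase $\zeta$. A *restart* is a flagged index $i$ such that $i=1$ or $\gamma_i$ is free. We prove the next two claims together, by induction over restarts.

**Claim 1.** *At a restart $i$, the step $\gamma_{i+1}$ is accurate and $\zeta_{i+1}\le\kappa^{-1/3}$.*

Since $\zeta_0\asymp\kappa$, the index $1$ is flagged. By (6) and Lemma 1, $\gamma_2=1/c_1=1+O(\kappa^{-3})$, so $\zeta_2=O(\kappa^{-2})$.

At a restart $i>1$, the index $i-1$ is not flagged. Thus $\zeta_{i-1}\le0.4$, which gives $T_i\ge\sqrt2$ and $\zeta_i\le B$. Claim 2 for the preceding restart gives $G_i\ge2$. Hence $\gamma_{i+1}=1/c_i$ and $\zeta_{i+1}\le2B\kappa^{-1/2}$.

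**Claim 2.** *Unless $K$ is reached first, the next restart $i'$ occurs within $C\ln\kappa$ steps and has $\gamma_{i'}\ge\exp(c\sqrt{m\ln\kappa})$.*

By Claim 1, no index after $i+1$ is flagged while the steps remain held. The held steps therefore end with $\gamma_e$ for some $e\in\{i+m,i+m+1\}$.

By Lemma 1(2), each held step after $\gamma_{i+1}$ is accurate or is a growth step below $1$. By Lemma 1(3) and (4), at most $C$ such growth steps precede the next accurate step. From that step on, $G_k\ge1.09$ and all held steps are accurate. So there are $p\ge\max\{1,m-C\}\ge cm$ accurate steps, and $\zeta_e\le\kappa^{-p/3}$.

The following steps are free up to and including the next flagged index $i'=e+j$. They satisfy $\frac12\,1.09^{l-1}\le\gamma_{e+l}\le\min\{2\Phi^l,B\}$, so $j\le C\ln\kappa$. Moreover, (6) gives
$$
\tfrac1{5B}\le\zeta_{i'-1}\le\kappa^{-p/3}\exp(Cj^2).
$$
Thus $j\ge c\sqrt{m\ln\kappa}$, which proves the claim.

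Since $\frac1{2\kappa}\le\|u^{K-1}\|\le2\exp(-\mu\sum_{i=1}^{K-1}\gamma_i)$, Claim 2 yields
$$
K\le C\kappa\ln^2\kappa\cdot\exp(-c\sqrt{m\ln\kappa})+C\ln\kappa .
$$
The logarithms are absorbed by decreasing $c$. In particular $K<\lfloor\kappa\rfloor$, so $\|u^K\|<\frac1{2\kappa}$. Every index $k\ge2$ is unflagged, a restart, or the successor of a restart, and in each case $\zeta_k\le B$. Hence $\|v^K\|\le\|u^K\|$ and $\|x^K\|\le1/\kappa$.

*Proof of 2.* Let $J$ be the least integer with $1.09^J>\kappa$, so that $J\le m-2$. All stepsizes are at most $\kappa$. Lemma 2 therefore gives $\|v^k\|\le\kappa^{-m}$ for $m+1\le k\le m+2+J$. Suppose that $\|u^k\|\ge\frac1{2\kappa}$ throughout this range.

For $m+2\le k\le m+1+J$, inequality (3) gives $c_k\le1.01\mu$. Hence $T_k>\kappa$ by Lemma 1(2). The window contains $m+2$ but neither $1$ nor $2$, so $U_k\ge c\kappa^{-4}$ and $V_k\le C\delta^2$. The corresponding $J$ steps cannot all be growth steps, since the last would exceed $\kappa$. One of them is thus an Anderson step, and (4) gives $\|u^{k+1}\|\le C\kappa^{-3/2}$, a contradiction. ∎

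## IV. Anderson acceleration revisited

In the plane we can follow the Anderson iteration for all time, and the stepsize bounds no longer depend on $\kappa$.

**Assumption 2.** In addition to Assumption 1, $A=\operatorname{diag}(\mu,1)$, $\pi=1$, and $\gamma^{\rm fast}=\gamma^{\rm AA}$. Moreover, $\kappa\ge e^{C_0m}$ for a sufficiently large absolute constant $C_0$, and $x^0=(1,\xi)$ with $\xi\in\Xi:=[1/\kappa,\kappa]$.

Scaling $x^0$ or changing the signs of its entries does not affect the stepsizes. Thus $\Xi$ represents all but an $O(1/\kappa)$ fraction of directions.

### A. A scalar recursion

As in [2], we track a ratio of the two components. Define
$$
w_k=\kappa^{3/2}\left|\frac{x_2^k}{x_1^k}\right|,\qquad\psi(\gamma)=\frac{\gamma-1}{1-\mu\gamma},\qquad h_k=\psi(\gamma_k).
$$
Let $E_k$ be the average of $w_{i-1}^2$ over $i\in W_k$ with weights $\gamma_i^2(x_1^{i-1})^2$. Direct substitution gives
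$$
\gamma^{\rm AA}_{k+1}=\frac{1+E_k}{\mu+E_k},\qquad\psi(\gamma^{\rm AA}_{k+1})=\frac1{E_k},\qquad L_k^2\le\mu^2+\mu w_{k-1}^2 .
$$
Put $q_i=\gamma_i^2w_{i-1}^2$, $Z_k=\sum_{i\in W_k}q_i$ and $S_k=\sum_{i\in W_k}\gamma_i^2$. As long as the stepsizes lie in $(1,2\kappa^{1/20}]$, the factor $(x_1^{i-1})^2$ varies by less than $0.5\%$ within a window, and
$$
w_k=h_kw_{k-1},\qquad1\le\frac{h_k}{\gamma_k-1}\le1.01,\qquad0.99\le\frac{E_k}{Z_k/S_k}\le1.01.\tag{7}
$$

**Lemma 4.** Under Assumption 2, every $k\ge1$ satisfies $1<\gamma_k\le\kappa^{1/20}$, $w_{k+1}\le\kappa^{1/4}$, and
$$
h_{k+1}=\min\{\psi(G_k),\,1/E_k\},\qquad\psi(G_k)\ge0.4/\gamma_{k-1}.\tag{8}
$$
Moreover, $\limsup_k\gamma_k\le e^{Cm}$.

*Proof.* Assume the bounds on $\gamma_1,\dots,\gamma_k$ and $w_2,\dots,w_k$. If $k\ge3$, then $L_k^2\le2\kappa^{-1/2}$, so $T_k\ge\kappa^{1/4}/2>G_k$. If $k\le2$, then $E_k\ge\kappa/16$, so $\gamma^{\rm AA}_{k+1}<1.17\le T_k$.

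Thus $T_k$ is inactive. Since $G_k>\gamma_k$ and $G_k\ge\sqrt{1+1/\gamma_{k-1}}$, we obtain $\gamma_{k+1}>1$ and (8). If $\Gamma$ bounds $\gamma_{k+1}$ and the stepsizes in $W_k$, then
$$
w_{k+1}^2\le\frac{h_{k+1}h_k^2w_{k-1}^2}{E_k}\le Ch_{k+1}S_k\le Cm\Gamma^3.\tag{9}
$$
With $\Gamma=2\kappa^{1/20}$ this gives $w_{k+1}\le\kappa^{1/4}$.

Now let $X\ge2$ bound the stepsizes and the $w_i$ so far. By (8), each step multiplies $w$ by at least $0.4X^{-2}$. In a run of indices with $w_i\le1$, we have $E_i\le1$ after the first $m$ indices. From then on, each step is a growth step or has $h\ge1$. Growth steps increase $\gamma$, geometrically after the first one. So after $C$ more steps, $h\ge1$ for the rest of the run.

It follows that $w_i\ge X^{-Cm}$ throughout, and Lemma 1(1) gives
$$
\ln^2\gamma_{k+1}\le Cm\ln X.\tag{10}
$$
Taking $X=\kappa^3$ closes the induction when $C_0$ is large.

Finally, let $\Gamma=2\limsup_k\gamma_k$. If $w_k\le1$ eventually, then $w_k$ is eventually nondecreasing and bounded, so $h_k\to1$ and $\Gamma\le4$. Otherwise we apply the preceding argument to late runs only, where (9) allows $X=Cm\Gamma^2$. Then (10) gives $\ln^2(\Gamma/2)\le Cm\ln(Cm\Gamma^2)$, whence $\ln\Gamma\le Cm$. ∎

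### B. Ramps and damping phases

In this subsection $m\ge m_0$, a large absolute constant. Call $\tau\ge m+2$ a *trough* if $E_\tau<3$ and $h_i\le\frac13$ for all $i\in W_\tau$. Its *depth* is $D=-\lg w_\tau$. The associated *peak* is the first $t\ge\tau+4$ with $\gamma_{t+1}=\gamma^{\rm AA}_{t+1}$. It exists because the stepsizes are bounded. Write
$$
\Gamma=\gamma_t,\qquad N=\lg\Gamma,\qquad r=|\lg w_{t-1}^2| .
$$

**Lemma 5** (ramp). For $\tau<k\le t$ we have $h_k\asymp\gamma_k\asymp\Phi^{k-\tau}$. Moreover,
$$
N=t-\tau+O(1)=\sqrt{2D}+O(1),\qquad N\ge\sqrt m,
$$
$$
S_t\asymp\Gamma^2,\qquad Z_t\le1.01q_t,\qquad c/\Gamma\le w_{t-1}^2\le C\Gamma,\tag{11}
$$
and $w_k^2\le C/\Gamma$ for $\tau\le k\le t-2$.

*Proof.* The stepsizes in $W_\tau$ lie in $(1,\frac43]$. Hence $Z_\tau\le6m$, and $q_{i+1}\le q_i/5$ within this window. In particular $w_\tau\le\sqrt{6m}\,3^{-m}$, so $D\ge2m$. Since $S_k\ge m$ for $k\ge\tau$,
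$$
E_{\tau+j}\le7\cdot5^{-j}+2\max_{\tau\le i<\tau+j}w_i^2\qquad(j\ge0),\tag{12}
$$
where an empty maximum is zero. By (8) and (12), $h_{\tau+1},\dots,h_{\tau+4}\asymp1$.

For $\tau+4\le k<t$ we have $\rho_{k+1}=\sqrt{1+\rho_k}\ge1$, so $0\le\Phi-\rho_{k+1}\le\frac12(\Phi-\rho_k)$. This proves the first assertion, and with it
$$
\lg w_k=-D+\tfrac12(k-\tau)^2+O(k-\tau)\qquad(\tau\le k\le t).\tag{13}
$$

Put $j=t-\tau\ge4$. At the peak, $E_t=1/h_{t+1}\ge\Phi^{-j}/4$, whereas $7\cdot5^{-j}\le\Phi^{-j}/8$. The maximum in (12) is therefore at least $\Phi^{-j}/16$. By (13), $j\ge c\sqrt m$. Thus $\Gamma$ exceeds any fixed power of $m$ once $m_0$ is large, and the maximum is attained at $i=t-1$. We obtain $w_{t-1}^2\ge c/\Gamma$ and $q_t\ge c\Gamma$.

The terms of $Z_t$ with $i\le\tau$ sum to at most $6m$. Each term with $\tau<i<t$ is at most $Cq_t/\Gamma^2$. Hence $Z_t\le1.01q_t$. Summing the geometric ramp gives $S_{t-1}\asymp S_t\asymp\Gamma^2$.

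Next, $h_t\le1/E_{t-1}\le C/w_{t-2}^2$. This gives $w_{t-2}^2\le C/\Gamma$, and hence the remaining upper bounds on $w$. Finally, $\lg w_{t-1}=O(j)$ and (13) give $j=\sqrt{2D}+O(1)$. Since $D\ge2m$, we get $N\ge\sqrt m$. ∎

**Lemma 6** (damping). The first $\tau'>t$ with $E_{\tau'}<3$ is a trough. We have $w_t^2,w_{t+1}^2\ge c\Gamma$, and $h_k\le\frac13$ for $t+2\le k\le\tau'$. There is $b\ge\lg3$ with $b=r+O(1)$ such that
$$
t+m<\tau'\le t+m+N/b+C
$$
and the depth $D'$ of $\tau'$ satisfies
$$
mr-C(m+N)\le D'\le mr+N^2/b+C(m+N).
$$

*Proof.* By (7) and (11), $E_t\asymp w_{t-1}^2$ and $0.97E_tS_t\le w_t^2\le CE_tS_t$. Since $w_{t+1}=w_t/E_t$, both $w_t^2$ and $w_{t+1}^2$ are at least $c\Gamma$. Also $0.99(1+1/E_t)\le\gamma_{t+1}\le1+1/E_t$, so
$$
q_{t+1}\ge0.95\,(E_t+2+1/E_t)S_t\ge3.8S_t,\qquad q_{t+1}\asymp\Phi^r\Gamma^2.\tag{14}
$$

This large term stays in the window for $m$ iterations. Let $t+1\le k\le t+m$, and assume inductively that $\gamma_{t+2},\dots,\gamma_k\le\frac43$. Then $S_k\le S_t+\gamma_{t+1}^2+2m\le C\Gamma^2$. Since $\gamma_{t+1}^2=q_{t+1}/w_t^2\le Cq_{t+1}/\Gamma$, (14) also gives $S_k\le q_{t+1}/3.5$. Therefore
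$$
E_k\ge\max\{3,c\Phi^r\}=:\Phi^b,\qquad h_{k+1}\le\Phi^{-b}\qquad(t+1\le k\le t+m),\tag{15}
$$
which closes the induction.

Next, $E_{t+m+1}\ge w_{t+1}^2/(3m)\ge3$, so $w_{t+m+2}\le3m/w_{t+1}<1$. The sequence $w$ keeps decreasing while $E_k\ge3$. Hence $t+m+2\le\tau'\le t+2m+2$, and $\tau'$ is a trough. The lower bound on $D'$ follows from (15) and $w_{t+1}^2\le Cq_{t+1}\le C\Gamma^3$.

For the upper bound we estimate $E_k$ from above for $t<k<\tau'$.

- If $k<t+m$, then $S_k\ge\Gamma^2$ and $Z_k\le Cq_{t+1}$, so $E_k\le C\Phi^r$.
- If $k=t+m$, then $E_k\le\max\{w_t^2,w_{t+1}^2\}\le C\Gamma^3$.
- If $k=t+m+1+j$, then $j\le m$, and (15) gives $3\le E_k\le w_{t+1+j}^2\le C\Phi^{2N+r-2bj}$.

The last case forces $j\le N/b+C$, which is the bound on $\tau'$.

By (8), $h_{k+1}\ge0.9/E_k$ for $t+3\le k<\tau'$, and $h_{t+2},h_{t+3}\ge c/\Gamma$. As $w_{t+1}\ge1$, it follows that
$$
D'\le CN+m(r+C)+\sum_{j\ge0}[2N+r+C-2bj]_+ .
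$$
With $a=2N+r+C$, the sum is at most $a^2/(4b)+a$. This is $N^2/b+O(N)$, because $r\le b+C$ and $r\le N+C$. ∎

### C. Convergence analysis

Let $\underline\gamma$ and $\overline\gamma$ be the lower and upper limits of $\frac1K\sum_{k=1}^K\gamma_k$, the average plotted in the experiments of [1]. By Lemma 4, $|x_2^K|\le|x_1^K|=\prod_{k=1}^K(1-\mu\gamma_k)$ for $K\ge2$. Hence
$$
\frac1\kappa\sum_{k=1}^K\gamma_k-1\le\ln\frac1{\|x^K\|}\le\frac2\kappa\sum_{k=1}^K\gamma_k.\tag{16}
$$
Up to a factor of two, the average stepsize is thus the speedup over the constant stepsize $1$.

**Theorem 3.** Let Assumption 2 hold, with any $m\ge1$. Every $\xi\in\Xi$ satisfies
$$
c\,e^{c\sqrt m}\le\underline\gamma\le\overline\gamma\le C\,\frac{\Phi^{2m}}m .
$$
Some $\xi\in\Xi$ has $\underline\gamma\ge c\,\Phi^{2m}/m$, and some $\xi\in\Xi$ has $\overline\gamma\le e^{C\sqrt m}$.

*Proof.* For $m<m_0$, Lemma 4 gives all assertions after adjusting the constants. Let $m\ge m_0$.

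**Claim 1.** *The index $\tau_1=m+2$ is a trough of depth $D_1=(2m+1)\lg w_0+O(m\ln m)$.*

We have $w_0\ge\sqrt\kappa$ and $w_0/4\le w_1\le w_0/3$. For $k\le m+1$ the window contains $1$ or $2$. Inductively $w_0^2/(Cm)\le E_k\le w_0^2$, and (8) gives $h_{k+1}=1/E_k$. Since $w_2=w_1/w_0^2<1$, we have $E_{m+2}<1$. Multiplying the $h_k$ gives the depth.

Lemmas 5 and 6 now generate troughs and peaks $\tau_1<t_1<\tau_2<\cdots$, with associated numbers $N_j,r_j,b_j$. We drop the index $j$ where possible and use primes for $j+1$. Let $\omega$ be the piecewise linear interpolant of $k\mapsto\lg w_k$.

**Claim 2.** *The $j$-th upward zero crossing $F=F_j$ of $\omega$ lies in $(t-2,t)$ and is continuous in $\xi$. With $\theta=\operatorname{dist}(F,\mathbb Z)$, we have $b=2\theta N+O(1)$ and*
$$
4\theta mN-C(m+N)\le N'^2\le4\theta mN+2N^2/b+C(m+N),\tag{17}
$$
$$
F'-F=m+N'+O(1+N/b).\tag{18}
$$

The function $\omega$ is strictly decreasing on $[0,\tau_1]$. In each cycle it is negative on $[\tau,t-2]$, increasing with slopes $N+O(1)$ on $[t-2,t]$, positive on $[t,t+1]$, and strictly decreasing on $[t+1,\tau']$. Every zero therefore lies in an open interval of strict monotonicity. Each $w_k$ is continuous in $\xi$ by (8), so $F$ is continuous too.

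The slopes give $r=2|t-1-F|N+O(1)$. Since $r\le N+C$, we have $|t-1-F|\le\frac12+O(1/N)$, and hence $r=2\theta N+O(1)$. Now (17) and (18) follow from Lemmas 5 and 6, using $N'^2=2D'+O(N')$ and $N'=O(m+N)$.

**Claim 3.** *$\limsup_jN_j\le2m+C$.*

We have $4\theta mN=2mb+O(m)$. The function $2mb+2N^2/b$ is convex in $b\in[\lg3,N+C]$, and $2/\lg3<0.88$. Thus (17) gives $N'^2\le\max\{0.88N^2,\,2mN\}+C(m+N)$, and so
$$
N'\le\max\{0.94N+C\sqrt m,\ \ m+N/2+C\}.
$$
The right side is an increasing contraction in $N$ whose fixed point is $2m+O(1)$.

By Claim 3 and Lemmas 5 and 6, eventually $t'-t\asymp m$. The stepsizes with indices in $(t,t']$ sum to at least $\Phi^{N'}$ and at most $C(\Phi^N+\Phi^{N'})$. Therefore
$$
\frac cm\,\Phi^{\liminf N_j}\le\underline\gamma\le\overline\gamma\le\frac Cm\,\Phi^{\limsup N_j}.\tag{19}
$$
As $N_j\ge\sqrt m$, the two bounds of the theorem follow. To attain them, we prescribe the phases $\theta_j$ by the standard nested interval argument of one-dimensional dynamics.

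**Claim 4.** *Let $a$ be a large absolute constant, fixed before $m_0$. Let $\Theta=[\theta_-,\theta_+]$ be either*
$$
\Theta_{\rm fast}=[\tfrac12-\tfrac am,\ \tfrac12]\qquad\text{or}\qquad\Theta_{\rm slow}=[\tfrac a{\sqrt m},\ \tfrac{2a}{\sqrt m}].
$$
*Some $\xi\in\Xi$ has $\theta_j\in\Theta$ for all $j$. In the first case it also has $N_j\ge m$ for all $j$.*

In both cases $m^{-1/2}\le\theta_-\le\theta_+\le\min\{2\theta_-,\frac12\}$. We construct nested compact intervals $\Xi=I_0\supseteq I_1\supseteq\cdots$ with $F_j(I_j)=n_j+\Theta$ for integers $n_j$. By continuity, $I_{j+1}$ exists whenever $F_{j+1}$ varies by at least $2$ on $I_j$.

On $I_0$ we have $F_1=m+\sqrt{2D_1}+O(1)$, and $\lg w_0$ runs from $\frac12\lg\kappa$ to $\frac52\lg\kappa$. Since $\kappa\ge e^{C_0m}$, Claim 1 gives the required variation and also $N_1\ge m$.

Suppose $I_j$ has been constructed, with $j\ge1$. On it, $N_i/b_i\le C/\theta_-$ for every $i\le j$. By (18) for the preceding cycle, or by $F_1=m+N_1+O(1)$ if $j=1$, the quantity $N_j$ varies by at most $C/\theta_-$ on $I_j$. Put $\hat N=\inf_{I_j}N_j\ge\sqrt m$. Then (17) and (18) give, uniformly on $I_j$ and with constants independent of $a$,
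$$
N'^2=4\theta m\hat N+O(m+\hat N/\theta_-),\qquad F'=n_j+m+N'+O(1/\theta_-).\tag{20}
$$
In particular $N'^2\le C\theta_-m\hat N$. Compare two points of $I_j$ at which $\theta=\theta_+$ and $\theta=\theta_-$. Their values of $N'$ differ by at least
$$
\frac{[\,4(\theta_+-\theta_-)m\hat N-C(m+\hat N/\theta_-)\,]_+}{C\sqrt{\theta_-m\hat N}}.\tag{21}
$$

- For $\Theta_{\rm fast}$, we have $\hat N\ge m$ by induction. So (21) is at least $ca$, while the error in $F'$ is $O(1)$. Also, (20) gives $N'^2\ge m\hat N\ge m^2$ when $m_0$ is large.
- For $\Theta_{\rm slow}$, the numerator is at least $a\sqrt m\hat N$. So (21) is at least $c\sqrt{am}$, while the error in $F'$ is $O(\sqrt m/a)$.

For large $a$, the function $F'$ varies by at least $2$ in both cases. Any $\xi\in\bigcap_jI_j$ proves the claim.

For $\Theta_{\rm fast}$, (17) and $N\ge m$ give $N'^2\ge(2m-C)N$, so $\liminf N_j\ge2m-C$. For $\Theta_{\rm slow}$, (20) gives $N'^2\le C\sqrt m\,N$, so $\limsup N_j\le C\sqrt m$. Inserting these bounds in (19) completes the proof. ∎

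## V. Closing remarks

By (16) and Theorem 3, under Assumption 2 any fixed memory needs order $\kappa\ln(1/\varepsilon)$ iterations as $\varepsilon\to0$. For $m=1$, the safeguard thus destroys the planar superlinear convergence of [2]. The constant nevertheless improves faster than every power of $m$. From the best starting points, the speedup grows at the exponential rate $\Phi^2\approx2.62$ per stored pair. This is a rigorous counterpart, on a narrow class of problems, of the advantage observed in [1].

Theorem 3 applies to every Hessian with two distinct eigenvalues, since the iterates then stay in a plane. Its guaranteed speedup does not extend to composite problems. Indeed, let $A=\begin{pmatrix}2\mu&\sqrt\mu\\ \sqrt\mu&1\end{pmatrix}$, impose $x_2=0$ through the proximal term, and start from a feasible point. Then $c_k=\frac12+2\mu$ for all $k$, so the Anderson stepsize is below $2$ for every $m$.

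Two questions remain open. We do not know where between the two extremes of Theorem 3 the average stepsize lies for almost every $\xi$. Also, while Theorems 1 and 2 cover all $\pi\in[1,2]$, the planar analysis does not cover $\pi>1$, including the value $1.2$ used in [1]. For such $\pi$, a growth step can equal $1$ exactly and annihilate the second component.
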